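# Can a nonlinear change of coordinates make my system $k$-cooperative?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $n$ ODEs is called $k$-cooperative if its variational system preserves the set of vectors with at most $k-1$ sign variations. For $2\le k\le n-2$ this forces every state-variable to have at most two neighbors. Weiss and Margaliot studied when it can be achieved by permutations and sign changes, and asked about more general transformations. We study nonlinear ones.

Let $2\le k\le n-2$, and consider a smooth system with an equilibrium whose eigenvalues are real, distinct and nonzero. If the equilibrium is a sink and $n\le5$, then a smooth change of coordinates makes the system $k$-cooperative on the entire basin of attraction. If it is a saddle and $n=4$, then this can be done locally. Both dimension bounds are sharp. We construct sinks [saddles] such that, in any smooth coordinates, some state-variable has at least $n-3$ [$n-2$] in-neighbors, and these numbers are optimal. We also show that, in a sufficiently large fixed dimension, no algorithm decides whether a quadratic system with integer coefficients is $k$-cooperative in some global coordinates. This holds for analytic transformations and also for homeomorphisms.

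As an application, we obtain globally stable cooperative Lotka–Volterra systems that are not $k$-cooperative, for any $2\le k\le n-2$, in any $C^2$ coordinates.

## I. Introduction

In many models, the signs of the interactions suffice to rule out complicated behavior. The system
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
with Jacobian $J(x)$, is called *$k$-cooperative* if its variational system maps the set of vectors with at most $k-1$ sign variations to itself [2]. The case $k=1$ is that of cooperative systems [3]. For $k=2$, an irreducibility assumption yields a Poincaré–Bendixson property [2], [4], [5]. See [6] for a recent geometric account.

Such conclusions do not depend on the coordinates, but the hypothesis does. Smith [7] showed how to recognize a cooperative system after changing the signs of some state-variables. Weiss and Margaliot [1] treated $2\le k\le n-2$, allowing both sign changes and permutations. Their criterion is graph-theoretic, and its main ingredient is a *degree constraint*: no state-variable has more than two neighbors. They closed by asking about more general transformations. The widest form of that question is the following.

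**Problem 1.** Given (1) and $k$, is there a possibly nonlinear change of coordinates $y=h(x)$ such that the $y$-system is $k$-cooperative?

Classical results settle some local cases. Near a point where $f\neq0$ the field can be made constant. Near a hyperbolic equilibrium it can be linearized by a homeomorphism, and in the absence of resonances also smoothly [8]. These results leave open the resonant case and the global problem.

Our first three results concern smooth transformations and $2\le k\le n-2$. For an equilibrium with real, distinct and nonzero eigenvalues, they answer Problem 1 as follows.

| | $n=4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|
| sink | always, on the basin | always, on the basin | not always, even locally |
| saddle | always, locally | not always, even locally | not always, even locally |

The positive entries include all resonant cases. For sinks with $n\le5$ and distinct complex eigenvalues, we show that strict $k$-cooperativity in smooth coordinates depends only on the Jacobian at the equilibrium. The negative entries follow from sharp lower bounds on the in-degree, valid in all smooth coordinates. Thus the degree constraint of [1] is a real obstruction, and it first appears in dimension five for saddles and six for sinks.

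Our fourth result shows that the global problem is undecidable for quadratic systems in a large fixed dimension, even when homeomorphisms are allowed.

To the best of our knowledge, Problem 1 has not been studied with nonlinear transformations for $2\le k\le n-2$. Linear transformations in discrete time are discussed in [9]. Converse theorems for positivity with respect to state-dependent cones appear in [10], but these involve no degree constraint. Our lower bounds count Taylor coefficients, an idea that goes back to Hilbert's thirteenth problem [11]. Related restrictions on normal forms are known for scalar delay equations [12]. Diophantine equations have long been used to obtain undecidable questions in dynamics [13], and several stability problems for polynomial vector fields were recently shown to be undecidable [14], [15]. Those results do not settle Problem 1, since a $k$-cooperative system may be stable or unstable.

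Section II collects the background. Section III contains the main results, Section IV applies them to Lotka–Volterra systems, and Section V concludes.

## II. Preliminaries

We write $[i,j]$ for $\{i,\dots,j\}$, $A'$ for the transpose of $A$, and $e_i$ for the standard basis vectors. Smooth means $C^\infty$. A diffeomorphism $y=h(x)$ transforms (1) into $\dot y=g(y)$, where $g\circ h=Dh\cdot f$.

### A. $k$-cooperative systems

Let $A^{[k]}$ be the $k$th additive compound of $A$. Its rows and columns are indexed by the $k$-element subsets of $[1,n]$. For distinct $i,j\notin\alpha$, its entry in position $(\alpha\cup\{i\},\alpha\cup\{j\})$ is $\pm a_{ij}$. On a convex state-space, (1) is $k$-cooperative iff $J^{[k]}(x)$ is Metzler for all $x$ [2]. We take this as the definition on any open set, so our negative results do not rely on convexity.

**Theorem 1** [2]. Let $n\ge4$, $k\in[2,n-2]$, and $\sigma:=(-1)^{k+1}$. Then $A^{[k]}$ is Metzler iff

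- $a_{ij}\ge0$ whenever $|i-j|=1$;
- $\sigma a_{1n}\ge0$ and $\sigma a_{n1}\ge0$;
- $a_{ij}=0$ whenever $1<|i-j|<n-1$.

We call $A$ *$k$-strict* if it satisfies these conditions with all $2n$ inequalities strict. A system is *strictly $k$-cooperative* if its Jacobian is $k$-strict everywhere.

### B. Influence graphs

The influence graph of (1) has an edge from $x_j$ to $x_i$, $j\ne i$, if $\partial f_i/\partial x_j$ is not identically zero.

**Definition 1.** Let $f$ be smooth with $f(0)=0$, and let $r\in\{2,3,\dots,\infty\}$. Then $\delta_r(f)$ is the least $q$ such that, after some $C^r$ change of coordinates near $0$, all in-degrees are at most $q$.

Clearly $\delta_r\le\delta_\infty$. By Theorem 1, if $\delta_r(f)\ge3$ then no $C^r$ change of coordinates near $0$ makes (1) $k$-cooperative for any $k\in[2,n-2]$.

### C. Normal forms

Let $\mathcal H_d$ be the space of homogeneous polynomial vector fields of degree $d$, and let
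$$L_AP:=DP\cdot Ax-AP .$$
Suppose that $J(0)=A$ and $P\in\mathcal H_d$ with $d\ge2$. The substitution $x=y+P(y)$ subtracts $L_AP$ from the terms of degree $d$ and leaves the lower-order terms unchanged.

If $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, then $L_\Lambda$ multiplies the monomial $x^me_i$ by $m\cdot\lambda-\lambda_i$. The monomial is *resonant* if this number is zero. A polynomial map is resonant if all its monomials are, that is, if it commutes with every $e^{t\Lambda}$.

**Theorem 2** (Sternberg [8], Chen [16]). Suppose that two smooth vector fields have a hyperbolic equilibrium at $0$, and that a formal change of coordinates carries the Taylor series of one to that of the other. Then a smooth change of coordinates near $0$ carries one field to the other.

## III. Main Results

### A. $k$-cooperativity up to smooth transformations

Our first two results show that in low dimensions the nonlinear terms cause no obstruction.

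**Proposition 1.** Let $n\in\{4,5\}$ and $k\in[2,n-2]$. Suppose that $f$ is smooth, $f(0)=0$, and the eigenvalues of $J(0)$ are distinct and have negative real parts. Let $\Omega$ be the basin of attraction of $0$. The following two conditions are equivalent.

1) A smooth diffeomorphism $h$ from $\Omega$ onto an open set transforms (1) into the restriction of a smooth, strictly $k$-cooperative system on $\mathbb R^n$.

2) $J(0)$ is similar to a $k$-strict matrix.

Both conditions hold if the eigenvalues are real. If they hold and the solutions in $\Omega$ exist for all negative times, then one can take $h(\Omega)=\mathbb R^n$.

**Proposition 2.** Let $n=4$. Suppose that $f$ is smooth, $f(0)=0$, and the eigenvalues of $J(0)$ are real, distinct and nonzero. Then a smooth change of coordinates near $0$ makes (1) strictly $2$-cooperative.

**Example 1.** Consider
$$\dot x_1=-2x_1,\quad \dot x_2=-3x_2,\quad \dot x_3=-4x_3,\quad \dot x_4=-9x_4+x_1x_2x_3 .$$
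Here $x_4$ has three neighbors, so permutations and sign changes cannot make the system $2$-cooperative. The cubic term is resonant, so the system is not smoothly linearizable. Nevertheless, Prop. 1 provides a smooth diffeomorphism of $\mathbb R^4$ that makes it strictly $2$-cooperative.

The proofs use three facts. Let $\mathcal N=(\mathcal N_1,\dots,\mathcal N_n)$ be a list of subsets of $[1,n]$. Let $\mathcal R_d\subseteq\mathcal H_d$ consist of the fields whose $a$th component depends only on the variables indexed by $\mathcal N_a$. We call $(A,\mathcal N)$ *full* if
$$L_A\mathcal H_d+\mathcal R_d=\mathcal H_d \tag{2}$$
for all $d\ge2$. For complex $A$ we use complex coefficients. The *ring list* is $\mathcal N_a=\{a-1,a,a+1\}$, with indices modulo $n$.

**Fact 1.** Suppose that $f$ is smooth, $0$ is a hyperbolic equilibrium, $J(0)$ is similar to a real matrix $A$, and $(A,\mathcal N)$ is full. Let $\varepsilon>0$. Then a smooth change of coordinates near $0$ transforms (1) into
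$$\dot y=Ay+G(y), \tag{3}$$
where $G$ is smooth on $\mathbb R^n$, $G(0)=0$, $\|DG\|\le\varepsilon$ everywhere, and $G_a$ depends only on the variables indexed by $\mathcal N_a$.

*Proof.* We may assume that $J(0)=A$. Applying (2) for $d=2,3,\dots$ gives a formal change of coordinates after which the terms of degree $d$ lie in $\mathcal R_d$. By Borel's lemma, the nonlinear part of the $a$th component is the Taylor series of a smooth function of the variables indexed by $\mathcal N_a$.

Multiply this function by a cutoff in the same variables, at scale $\ell$, and call the result $G_a$. The function vanishes to second order at $0$, so $\|DG\|=O(\ell)$ uniformly. Take $\ell$ small and apply Theorem 2. ∎

**Fact 2.** Let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be distinct. Let $A_0$ have these numbers on its diagonal, ones on its subdiagonal, and zeros elsewhere. Then $(A_0,\mathcal N)$ is full in each of the following cases.

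1. Every $\mathcal N_a$ has $n-1$ elements and contains $n$.
2. $0>\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_n$, and $\mathcal N_a\supseteq[1,a-4]\cup\{a-1,a\}$ for all $a\ge2$.
3. $n=4$, the $\lambda_i$ are real, $|\lambda_3-\lambda_4|>|\lambda_1-\lambda_2|$, and $\mathcal N$ is the ring list.

*Proof.* We use the nondegenerate bilinear form $\langle P,Q\rangle:=\sum_a(P_a(\partial)Q_a)(0)$ on $\mathcal H_d$, as in [17]. Distinct monomials are orthogonal, and the transpose of $L_A$ is $L_{A'}$. Put $B:=A_0'$ and $E_a:=\operatorname{span}\{e_j: j\in\mathcal N_a\}$. It suffices to show that if $Q\in\mathcal H_d$, $d\ge2$, satisfies $L_BQ=0$ and every $Q_a$ vanishes on $E_a$, then $Q=0$.

Let $X:=\sum_j(\lambda_j\xi_j+\xi_{j+1})\,\partial/\partial\xi_j$, with $\xi_{n+1}:=0$. The equation $L_BQ=0$ reads
$$XQ_a=\lambda_aQ_a+Q_{a+1},\qquad Q_{n+1}:=0. \tag{4}$$
The linear forms
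$$w_a:=\xi_a+\sum_{j>a}\frac{\xi_j}{(\lambda_a-\lambda_{a+1})\cdots(\lambda_a-\lambda_j)}$$
are coordinates, and $Xw_a=\lambda_aw_a$. Thus $X$ multiplies a monomial $w^m$ by its *weight* $m\cdot\lambda$. We need two observations.

(a) A $B$-invariant subspace that contains $e_a$ contains $e_1,\dots,e_a$. Indeed, $Be_j=\lambda_je_j+e_{j-1}$.

(b) Suppose that a polynomial $p$ satisfies $Xp=\mu p$ and vanishes on a hyperplane $\Pi$ that is not $B$-invariant. Then $p=0$. Indeed, $p$ vanishes on the infinitely many hyperplanes $e^{tB}\Pi$.

*Case 1.* By (a), no $E_a$ is invariant. Hence (4) and (b) give $Q_n=0$, then $Q_{n-1}=0$, and so on.

*Case 2.* Suppose that $Q_{a+1}=0$. Then every monomial $w^m$ in $Q_a$ has weight $\lambda_a$. Since $d\ge2$ and all real parts are negative, $m_j>0$ implies $\operatorname{Re}\lambda_j>\operatorname{Re}\lambda_a$, so $j<a$. Hence $Q_a$ vanishes on
$$\Pi:=E_a+\{w_1=\dots=w_{a-1}=0\}.$$

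We claim that $\Pi$ has codimension at most one. This is clear for $a\le2$. For $a\ge3$, evaluate $w_1,\dots,w_{a-4},w_{a-2},w_{a-1}$ on $e_1,\dots,e_{a-4},e_{a-1},e_a$. The resulting matrix is block triangular, with determinant
$$\frac1{(\lambda_{a-2}-\lambda_a)(\lambda_{a-1}-\lambda_a)}\neq0 .$$
So $(w_1,\dots,w_{a-1})$ has rank at least $a-2$ on $E_a$, which proves the claim.

If $\Pi$ is invariant, then it contains $e_1,\dots,e_{a-1}$ by (a), so $\Pi=\mathbb C^n$. Otherwise (b) applies. In both cases $Q_a=0$, and downward induction gives $Q=0$.

*Case 3.* The hyperplanes $E_4$ and $E_3$ contain $e_4$, so $Q_4=Q_3=0$ as in Case 1. By (4), $Q_2$ has weight $\lambda_2$, and $Q_1$ involves only the weights $\lambda_1$ and $\lambda_2$. Since $E_1=\{\xi_3=0\}$, the polynomial $Q_1$ is divisible by $\xi_3=w_3-w_4/(\lambda_3-\lambda_4)$.

The difference between the largest and smallest weights in a nonzero polynomial is additive under multiplication. So $Q_1\ne0$ would imply $|\lambda_1-\lambda_2|\ge|\lambda_3-\lambda_4|$. Hence $Q_1=0$, and (4) gives $Q_2=0$. ∎

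We now deform $A_0$ into a real $k$-strict matrix, preserving both its spectrum and fullness.

**Fact 3.** Assume the hypotheses of Prop. 1, together with either condition 2) or real eigenvalues. Alternatively, assume the hypotheses of Prop. 2 and let $k=2$. Then $J(0)$ is similar to a $k$-strict matrix $A$ that is full for the ring list.

*Proof.* Let $\chi$ be the characteristic polynomial of $J(0)$.

*Step 1.* We show that $\chi+\sigma\kappa_0$ has $n$ distinct real roots for some $\kappa_0>0$. If the eigenvalues are real, any small $\kappa_0$ works. Otherwise we use the classical discriminant of a periodic Jacobi matrix [18].

Let $C$ be a $k$-strict matrix similar to $J(0)$. Let $b,c$ be the products of its entries along the two directed $n$-cycles. Both have sign $\sigma$. Expanding the determinant gives $\chi=\Delta-b-c$, where $\Delta$ depends only on the diagonal of $C$ and on the products $c_{ij}c_{ji}$.

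The polynomials $\Delta\pm2\sqrt{bc}$ are characteristic polynomials of real symmetric matrices, with off-diagonal entries $\pm\sqrt{c_{ij}c_{ji}}$. So both have only real roots. A multiple critical point of a real-rooted polynomial is one of its roots, and these two polynomials have no common root. Hence $\Delta$ has $n-1$ simple real critical points. Its local maxima are at least $2\sqrt{bc}$, and its local minima are at most $-2\sqrt{bc}$. Thus $\Delta$ has $n$ distinct real roots, and we take $\kappa_0:=|b+c|$.

*Step 2.* Consider the matrix with diagonal $\alpha_1,\dots,\alpha_n$, subdiagonal entries $1$, superdiagonal entries $\eta$, corner entries $a_{1n}=\sigma\kappa$ and $a_{n1}=\sigma\eta$, and zeros elsewhere. For real parameters with $\kappa,\eta>0$ it is $k$-strict. For $\eta=0$ its characteristic polynomial is $\prod_a(s-\alpha_a)-\sigma\kappa$.

Fix an enumeration $\alpha$ of the roots of $\chi+\sigma\kappa_0$. They are distinct, so the map from $\alpha$ to the coefficients of $\prod_a(s-\alpha_a)$ has an invertible derivative. The implicit function theorem gives a real-analytic family $A(\kappa,\eta)$ of matrices of this form with characteristic polynomial $\chi$. It is defined on a disk $U$ centered at $(\kappa_0,0)$.

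*Step 3.* Join $\kappa_0$ to $0$ by a path in $\mathbb C$ along which $\chi+\sigma\kappa$ has distinct roots. Then $A(\kappa,0)$ continues analytically along the path and ends at a matrix $A_0$ as in Fact 2. By choosing the enumeration in Step 2, we can obtain any order of the eigenvalues in $A_0$.

For Prop. 1, order them by decreasing real part. Case 2 of Fact 2 applies because $n\le5$: the ring list has $\mathcal N_5=\{4,5,1\}$ when $n=5$. For Prop. 2, let $\lambda_3,\lambda_4$ be the two extreme eigenvalues, so that Case 3 applies.

For each $d$, condition (2) says that a matrix with entries polynomial in $A$ has full row rank. One of its maximal minors is nonzero at $A_0$. By analytic continuation this minor is not identically zero on $U$, so it vanishes only on a null set. Choose $(\kappa,\eta)\in U$ with $\kappa,\eta>0$, outside these countably many null sets. Then $A(\kappa,\eta)$ is $k$-strict and full. It is similar to $J(0)$ because $\chi$ has distinct roots. ∎

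*Proof of Prop. 2.* Apply Fact 1 to the matrix $A$ of Fact 3. For small $\varepsilon$, the system (3) is strictly $k$-cooperative on $\mathbb R^n$. ∎

*Proof of Prop. 1.* Condition 1) implies 2) by linearizing at the equilibrium.

Now assume 2), or that the eigenvalues are real. Facts 1 and 3 give a strictly $k$-cooperative system (3) and a local conjugacy $h_0$, which we restrict to a forward-invariant neighborhood of $0$. The system (3) is globally Lipschitz. For small $\varepsilon$, a quadratic Lyapunov function for $A$ shows that it is globally asymptotically stable.

Let $\varphi_t$ and $\psi_t$ be the flows of (1) and (3). For $x\in\Omega$, put
$$h(x):=\psi_{-t}\big(h_0(\varphi_t(x))\big),$$
with $t$ large. This does not depend on $t$, and it defines an injective local diffeomorphism that conjugates the flows. If solutions in $\Omega$ exist for all negative times, then any $y\in\mathbb R^n$ is the image of $\varphi_{-t}(h_0^{-1}(\psi_t(y)))$ for large $t$. ∎

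### B. The degree constraint in higher dimensions

The next result determines how sparse a smooth transformation can make a system in the worst case.

**Proposition 3.** Let $n\ge4$. Suppose that $f$ is smooth, $f(0)=0$, and the eigenvalues of $J(0)$ are real, distinct and nonzero. Then $\delta_\infty(f)\le n-2$. If the eigenvalues are negative, then $\delta_\infty(f)\le n-3$. Both bounds are attained:

(I) For arbitrarily large $r$, there is a globally asymptotically stable polynomial system, with integer coefficients and distinct negative eigenvalues, such that $\delta_{2r}=\delta_\infty=n-3$. Nevertheless, a $C^r$ diffeomorphism of $\mathbb R^n$ makes this system linear and diagonal.

(II) If the eigenvalues of $J(0)$ have both signs, then $f$ is a $C^\infty$ limit of fields that vanish at $0$, agree with $f$ outside a prescribed neighborhood of $0$, and satisfy $\delta_\infty=n-2$.

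Thus the systems in (I) with $n\ge6$, and the approximating systems in (II) with $n\ge5$, are not $k$-cooperative in any smooth coordinates near $0$, for any $k\in[2,n-2]$. So Prop. 1 does not extend to $n\ge 6$, and Prop. 2 does not extend to $n\ge5$.

**Example 2.** For $n=6$, the system in (I) has the form
$$\dot x_i=-(4+i)x_i,\quad i\in[1,5],\qquad \dot x_6=-Lx_6+p(x_1,\dots,x_5).$$
Here $L$ is a large integer, and $p$ is a generic combination of the monomials $x^m$ with $5m_1+6m_2+7m_3+8m_4+9m_5=L$.

The lower bounds rest on a dimension count. Let $\Lambda$ be a real diagonal matrix with distinct nonzero eigenvalues. Let $\rho(t)$ be the number of resonant monomials $x^me_i$ of degree in $[1,t]$, so $\rho(1)=n$. Let $V_r$ be the span of those with degree in $[r+1,2r]$.

**Fact 4.** Let $r\ge1$ and $q\in[0,n-1]$. There is a semialgebraic set $Z\subseteq V_r$ with
$$\dim Z\le\rho(r)+n\left[\binom{2r+q+1}{q+1}-1\right]$$
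and the following property. If $P\in V_r\setminus Z$ and a smooth field $f$ has Taylor polynomial $\Lambda x+P(x)$ of order $2r$, then $\delta_{2r}(f)>q$.

*Proof.* We work with polynomial maps that vanish at $0$, modulo terms of degree above $2r$. Write $F\sim G$ if $DH\cdot F=G\circ H$ for some such map $H$ with invertible linear part. This is an equivalence relation.

Let $\mathcal G$ be the set of maps in which every component depends on at most $q+1$ variables. It is a finite union of linear spaces of dimension $n\big[\binom{2r+q+1}{q+1}-1\big]$. The set
$$S:=\{(G,P)\in\mathcal G\times V_r:\ \Lambda x+P\sim G\}$$
is semialgebraic by the Tarski–Seidenberg theorem [19]. Let $Z$ be its projection to $V_r$.

Suppose that $\delta_{2r}(f)\le q$. Let $h$ be the corresponding $C^{2r}$ transformation, with $h(0)=0$ and Taylor polynomial $H$. Since $f(0)=0$, we have $Dh\cdot f=DH\cdot f+o(|x|^{2r})$. Hence the transformed field is $g(y)=G(y)+o(|y|^{2r})$, with $\Lambda x+P\sim G$. Such an expansion is unique, so if $g_a$ does not depend on $y_j$ then neither does $G_a$. Thus $G\in\mathcal G$ and $P\in Z$.

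It remains to show that each fiber of $S$ over $\mathcal G$ has dimension at most $\rho(r)$. Suppose that $(G,P)$ and $(G,\tilde P)$ lie in $S$. Then $\Lambda x+P\sim\Lambda x+\tilde P$, by some $H=H_1+\dots+H_{2r}$ with $H_j\in\mathcal H_j$. This means that
$$L_\Lambda H=\tilde P\circ H-DH\cdot P. \tag{5}$$
The right-hand side has no terms of degree at most $r$. Hence $K:=H_1+\dots+H_r$ is resonant.

Up to degree $2r$, the right-hand side of (5) equals $\tilde P\circ K-DK\cdot P$, which is resonant. The left-hand side contains no resonant monomial. So both sides vanish, and
$$\tilde P=(DK\cdot P)\circ K^{-1}.$$
For fixed $P$, this is a rational function of the $\rho(r)$ coefficients of $K$. Therefore $\dim Z\le\dim S\le\dim\mathcal G+\rho(r)$. ∎

Since $\dim V_r=\rho(2r)-\rho(r)$, the set $Z$ lies in a proper algebraic subset of $V_r$ whenever
$$\rho(2r)-2\rho(r)\ge n\binom{2r+q+1}{q+1}. \tag{6}$$
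In that case $V_r\setminus Z$ contains fields with integer coefficients, and also arbitrarily small fields.

*Proof of Prop. 3.* For the upper bounds, apply Fact 1 with $A=A_0$. In general, use Case 1 of Fact 2, with sets $\mathcal N_a$ that also contain $a$ and, for $a\ge2$, $a-1$. All in-degrees in (3) are then at most $n-2$. For negative eigenvalues, use Case 2 with $\mathcal N_1=\{1\}$ and $\mathcal N_a=[1,a-4]\cup\{a-1,a\}$. All in-degrees are then at most $n-3$.

*Part (I).* Let $\mu_i:=n-2+i$ for $i\in[1,n-1]$. Let $L$ be a large integer, and let $\Lambda:=-\operatorname{diag}(\mu_1,\dots,\mu_{n-1},L)$. The largest $\mu_i$ is less than twice the smallest. Hence the nonlinear resonant monomials are exactly the $x^me_n$ with $m_n=0$ and $\sum_{i<n}\mu_im_i=L$. The $\mu_i$ are consecutive integers, so the number of these monomials is asymptotic to
$$\frac{L^{n-2}}{(n-2)!\,\mu_1\cdots\mu_{n-1}} .$$

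Their degrees lie between $L/(2n-3)$ and $L/(n-1)$. Put $r:=\lceil L/(2n-3)\rceil-1$. For large $L$ all these degrees lie in $[r+1,2r]$, so $\rho(r)=n$. The left-hand side of (6) thus grows like $L^{n-2}$. For $q=n-4$, the right-hand side is $O(L^{n-3})$. Hence there is a field $P=p(x_1,\dots,x_{n-1})e_n\in V_r$, with integer coefficients, such that $\Lambda x+P$ has $\delta_{2r}\ge n-3$.

The solutions are $x_i(t)=e^{-\mu_it}x_i(0)$ for $i<n$, and
$$x_n(t)=e^{-Lt}\big(x_n(0)+t\,p(x(0))\big).$$
So the system is globally asymptotically stable.

To linearize it, let $M:=\mu_1\cdots\mu_{n-1}$ and $\nu:=\big(\sum_{i<n}x_i^{2M/\mu_i}\big)^{1/(2M)}$. Then $\frac{d}{dt}\log\nu=-1$, so $y_n:=x_n+p\log\nu$ satisfies $\dot y_n=-Ly_n$. Near $\nu=0$, every derivative of $p\log\nu$ of order at most $r$ is $O\big(\nu^{L-r(2n-3)}|\log\nu|\big)$. The exponent is positive, so $p\log\nu$ extends to a $C^r$ function. Replacing $x_n$ by $y_n$ is the required diffeomorphism.

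*Part (II).* First let $\Lambda$ have distinct nonzero rational eigenvalues of both signs. The lattice $\Gamma:=\{m\in\mathbb Z^n:m\cdot\lambda=0\}$ has rank $n-1$ and contains a vector with positive entries. The resonant monomials $x^me_i$ correspond to the nonnegative points $m$ of $e_i+\Gamma$. Counting lattice points in a dilated $(n-1)$-dimensional polytope gives $\rho(t)\sim ct^{n-1}$ with $c>0$.

The left-hand side of (6) is therefore asymptotic to $c(2^{n-1}-2)r^{n-1}$. For $q=n-3$, the right-hand side is $O(r^{n-2})$. So for large $r$ there are arbitrarily small $P\in V_r$ such that $\Lambda x+P$ has $\delta_\infty\ge n-2$.

We now perturb $f$ three times, using cutoffs supported near $0$.

1. Add a small linear field that makes the eigenvalues rationally independent. There are then no nonlinear resonances, so by Theorem 2 the field is linear and diagonal in some smooth chart.
2. In this chart, add a small diagonal linear field that makes the eigenvalues rational.
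3. Add a small field $P$ as above.

Each perturbation can be made arbitrarily small in $C^\infty$ once the preceding ones are fixed. ∎

**Remark 1.** Part (II) applies even if $f$ is strictly $k$-cooperative. Hence, for $n\ge5$ and $k\in[2,n-2]$, no sufficient condition for $k$-cooperativity in smooth coordinates can both cover such a saddle and be open under smooth perturbations. In contrast, for $k=1$ the positivity of all off-diagonal entries of $J$ on a compact set is such a condition.

### C. $k$-cooperativity up to homeomorphisms

The obstruction in Prop. 3 is resonant, and it disappears locally if $h$ is only continuous. The next result shows that the global problem has no algorithmic solution in either setting. As usual, two systems are *topologically equivalent* if a homeomorphism maps the oriented trajectories of one onto those of the other.

**Proposition 4.** There exist a dimension $n$, a quadratic vector field $f$ on $\mathbb R^n$ with integer coefficients, a standard basis vector $e$, and a non-computable set $\mathcal K\subset\mathbb N$ with the following properties. For every $N\in\mathbb N$, all solutions of
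$$\dot x=f(x)+Ne \tag{7}$$
exist for all time, and:

1) If $N\notin\mathcal K$, then an analytic diffeomorphism of $\mathbb R^n$ makes the field in (7) constant, and hence $k$-cooperative for every $k$.

2) If $N\in\mathcal K$, then (7) is not topologically equivalent to a $C^1$ $k$-cooperative system on an open subset of $\mathbb R^n$, for any $k\in[1,n-1]$.

Thus Problem 1 is undecidable for every $k\in[1,n-1]$, and for every class of global transformations between the analytic diffeomorphisms and the homeomorphisms.

We first derive a topological obstruction that needs no irreducibility assumption.

**Fact 5.** Let $\gamma$ be a non-constant periodic solution of a $C^1$ $k$-cooperative system, with $k\in[1,n-1]$. Then some other trajectory approaches the orbit of $\gamma$ as $t\to+\infty$ or as $t\to-\infty$.

*Proof.* It suffices to find a Floquet multiplier off the unit circle. The strong stable manifold theorem [20], applied to the Poincaré map or its inverse, then gives the trajectory. So suppose that all multipliers have modulus one.

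Let $M(t)$ be the Jacobian along $\gamma$, and let $\Psi$ be the monodromy matrix of $\dot z=M^{[k]}(t)z$. The eigenvalues of $\Psi$ are products of $k$ multipliers, so they have modulus one. Since $M^{[k]}$ is Metzler, $\Psi$ is nonnegative with a positive diagonal. An off-diagonal entry of $\Psi$ is positive whenever the same entry of $M^{[k]}(t)$ is nonzero for some $t$.

Each irreducible diagonal block of $\Psi$ is primitive, so its Perron root strictly dominates its other eigenvalues. Hence all these blocks have size one. The graph of $\Psi$, without loops, is therefore acyclic.

Let $\mathcal D$ be the graph on $[1,n]$ with an edge $j\to i$, $j\neq i$, whenever $M_{ij}\not\equiv0$. Suppose that $\mathcal D$ has a directed cycle. Since $1\le k\le n-1$, some $k$-element set contains part, but not all, of this cycle. Then some edge $j\to i$ of the cycle leaves the set. Replacing $j$ by $i$ follows an edge in the graph of $\Psi$, and gives another set of the same kind. This can be repeated forever, contradicting acyclicity.

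So $\mathcal D$ is acyclic. There is then an index $i$ such that $\gamma_i$ is non-constant, while $\gamma_j$ is constant for every in-neighbor $j$ of $i$. The variational equation gives $\ddot\gamma_i=M_{ii}\dot\gamma_i$, so $\dot\gamma_i$ never vanishes. This contradicts periodicity. ∎

*Proof of Prop. 4.* By Matiyasevich's theorem [21], some non-computable set $\mathcal K$ consists of the values of $N$ for which a fixed polynomial equation with parameter $N$ has an integer solution. Introduce a new unknown for $N$ and for each product. We obtain integer polynomials $F_1,\dots,F_m$ in $y\in\mathbb R^q$, of degree at most two, that have a common zero in $\mathbb Z^q$ iff $N\in\mathcal K$. Only $F_m=N-y_1$ depends on $N$.

Take state-variables $y,s\in\mathbb R^q$, $z\in\mathbb C$, $u\in\mathbb C^q$, $v\in\mathbb R^m$, and $\theta\in\mathbb R$. With $\mathrm i:=\sqrt{-1}$, let
$$\begin{aligned}
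\dot y&=0, & \dot z&=\mathrm iz, & \dot u_j&=\mathrm i(y_j+\operatorname{Re}z)u_j,\\
\dot s_j&=1-\operatorname{Re}u_j,\quad & \dot v_l&=F_l(y),\quad & \dot\theta&=0 .
\end{aligned}$$
In real coordinates this has the form (7), and its solutions exist for all time. Let $\xi$ collect all the variables except $\theta$, and let $\varphi_t$ be their flow.

Since $\operatorname{Re}z(t)$ is $2\pi$-periodic with mean zero, $u_j(t+2\pi)=e^{2\pi\mathrm iy_j}u_j(t)$. Put
$$c_j:=e^{2\pi\mathrm iy_j}-1,\qquad U_j(\xi):=\int_0^{2\pi}u_j(\varphi_t(\xi))\,dt .$$
Then $U_j$ is real-analytic, and $\dot U_j=c_ju_j$ along solutions.

*Case 1.* Suppose that $N\notin\mathcal K$. Then $W(y):=\sum_lF_l(y)^2+\sum_j|c_j|^2$ is positive for all real $y$. The analytic function
$$\tau:=\frac1W\Big(\sum_lF_lv_l+\sum_j\big(|c_j|^2s_j+\operatorname{Re}(\bar c_jU_j)\big)\Big)$$
satisfies $\dot\tau=1$. Define
$$h(\xi,\theta):=\big(\varphi_{\theta-\tau(\xi)}(\xi),\ \tau(\xi)\big).$$
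Since $\tau(\varphi_t(\xi))=\tau(\xi)+t$, the map $h$ is its own inverse, so it is an analytic diffeomorphism. Along a solution, its first component is constant and its second grows at unit speed. This proves 1).

*Case 2.* Suppose that $N\in\mathcal K$, and let $y\in\mathbb Z^q$ be a common zero of the $F_l$. Take $z(0)=\zeta>0$. The mean of $u_j$ over a period is
$$u_j(0)\cdot\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(y_jt+\zeta\sin t)}\,dt .$$
The second factor is a Bessel function of $\zeta$, which is entire and not identically zero. Choose $\zeta$ so that all these factors are nonzero, and then choose each $u_j(0)$ so that the mean is $1$. This gives a non-constant $2\pi$-periodic solution $\gamma$.

Any solution that approaches the orbit of $\gamma$, in either time direction, has the same $y$. Hence $z$ and $u$ are $2\pi$-periodic, $v$ and $\theta$ are constant, and $s(t+2\pi)-s(t)$ is constant. The solution is bounded in that time direction, so this last constant is zero. The solution is therefore periodic, and it lies on the orbit of $\gamma$.

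Topological equivalence preserves closed orbits and limit sets, so Fact 5 implies 2). ∎

## IV. An Application

Weiss and Margaliot [1] applied their criterion to Lotka–Volterra systems with sparse interactions. By Prop. 1, no sparsity is needed for four or five species near a positive equilibrium with distinct real negative eigenvalues. Such a system is $k$-cooperative on the basin of attraction in suitable smooth coordinates, for each $k\in[2,n-2]$.

For many species this fails, and the obstruction already appears in the quadratic terms. Let $\mu_i:=m+i$ and $\nu_l:=2m+l$. Consider the Lotka–Volterra system with $n=3m-3$ species
$$\begin{aligned}
\dot x_i&=\mu_ix_i(1-x_i), && i\in[1,m],\\
\dot y_l&=\nu_ly_l\Big(1-y_l+\sum_{i=1}^mb_{li}(x_i-1)\Big), && l\in[3,2m-1].
\end{aligned} \tag{8}$$
For $b_{li}>0$ it is cooperative on the positive orthant. Every positive solution converges to the equilibrium $\mathbf 1$, since $x_i\to1$ and each $y_l$ then solves an asymptotically autonomous logistic equation. The eigenvalues at $\mathbf 1$ are the distinct numbers $-\mu_i$ and $-\nu_l$.

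**Proposition 5.** Let $q\ge0$ and $m>3(q+2)(q+3)$. For all $b=(b_{li})$ outside a proper algebraic set, the system (8) satisfies $\delta_2>q$ at $\mathbf 1$.

*Proof.* Let
$$\beta_{li}:=\frac{\nu_lb_{li}}{\nu_l-\mu_i},\qquad u_i:=x_i-1,\qquad z_l:=y_l-1-\sum_i\beta_{li}u_i .$$
In the coordinates $(u,z)$ the linear part is diagonal. The quadratic terms of $\dot z_l$ that involve only $u$ are
$$-\Big(\sum_i\beta_{li}u_i\Big)\Big(\sum_j\mu_j\beta_{lj}u_j\Big)+\sum_i\mu_i\beta_{li}u_i^2 .$$
For $i<j$ and $l=i+j$ we have $\mu_i+\mu_j=\nu_l$. So the term $u_iu_j$ in $\dot z_l$ is resonant, and its coefficient is $-\nu_l\beta_{li}\beta_{lj}$.

These $m(m-1)/2$ coefficients are products of disjoint pairs of parameters. They therefore define a polynomial map from the space of all $b$ onto $\mathbb R^{m(m-1)/2}$.

A polynomial change of coordinates removes the nonresonant quadratic terms and preserves the resonant ones. Apply Fact 4 with $r=1$. It gives
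$$\dim Z\le n\binom{q+3}{2}=\tfrac32(m-1)(q+2)(q+3)<\tfrac12m(m-1).$$
Hence the projection of $Z$ onto these coefficients lies in the zero set of a nonzero polynomial. Composing with the surjective map above gives a nonzero polynomial in $b$. Outside its zero set, $\delta_2>q$. ∎

Take $q=2$ and $m=61$. For almost all positive $b$, and for some positive integer $b$, we obtain a globally stable cooperative system with $180$ species that is not $k$-cooperative, for any $k\in[2,n-2]$, in any $C^2$ coordinates near its positive equilibrium. As $m$ grows, the unavoidable in-degree is at least of order $\sqrt n$.

## V. Conclusion

For $k\in[2,n-2]$ and equilibria with real, distinct and nonzero eigenvalues, smooth transformations always yield $k$-cooperativity near sinks with $n\le5$ and near saddles with $n=4$. In every higher dimension the degree constraint can fail in all smooth coordinates. For global transformations, including homeomorphisms, no algorithm solves Problem 1 for all quadratic systems.

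The dimension in Prop. 4 is large, and the instances with a positive answer have no bounded trajectories. It remains open whether the problem is undecidable for dissipative polynomial systems, and in which dimension undecidability begins.
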